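# Bridge regression beyond ridge: multicollinearity and convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

When the order $q$ of a bridge penalty is selected from the data, it is convenient to fit every candidate by the local quadratic approximation (LQA). For $q>2$ this algorithm loses its descent property. We ask how much multicollinearity it can then tolerate. We show that the smallest condition number at which it can fail to converge is asymptotic to $8e\,(q-2)^{-2}4^{1/(q-2)}$ as $q$ decreases to 2. Below this level it converges whatever the dimension, response, grouping, penalty level and initial value. Above it, the algorithm can cycle even from a ridge estimate. We also give explicit guarantees for all $2<q\le3$. Finally, we relax the algorithm by averaging its expansion points geometrically with exponent $\theta$, and prove that it converges for all data if and only if $\theta\le 2/q$.

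*Key words:* Bridge regression, Condition number, Group penalty, Iteratively reweighted least squares, Local quadratic approximation, Multicollinearity.

## 1 Introduction

Penalized regression is a standard remedy for highly correlated predictors. Most penalized estimates have no closed form, so their usefulness depends on an iteration that must converge in the presence of the same correlations.

Consider the linear model
$$Y=X\beta+\epsilon \tag{1.1}$$
with $n$ observations and $p$ predictors. We assume that $X$ has full column rank and is standardized, meaning that its columns are centered and have equal norms. Multicollinearity is measured by $\kappa$, the ratio of the largest to the smallest eigenvalue of $X^TX$. Our results are deterministic and need no assumption on $\epsilon$.

Bridge regression (Frank and Friedman, 1993; Fu, 1998) uses an $L_q$ penalty, which gives the lasso at $q=1$ and the ridge at $q=2$. Park and Yoon (2011) selected $q$ from a grid that extends to $q=3$, and also treated grouped variables. They computed all orders by the LQA of Fan and Li (2001), started from a ridge estimate, and supported this choice for convex penalties by simulation. Orders above 2 were often chosen: the median selected orders in their second and third settings were 3 and 2.5. For $q\le2$ the quadratic approximation majorizes the penalty (Hunter and Li, 2005). For $q>2$ it does not, and it is natural to ask for which designs the LQA still finds the bridge estimate.

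The closest earlier work concerns iteratively reweighted least squares (IRLS) for $L_q$ regression. Osborne (1985) proved convergence of the basic iteration for $q<3$. As Adil et al. (2019) point out, this result requires a start near the solution. Other guarantees for $q>2$ modify the iteration. Karlovitz (1970) added a line search, and Adil et al. (2019) combined a line search with padded weights. Ene et al. (2025) used thresholded dual updates within a refinement scheme. Rice and Usow (1968) and Storn (2026) reweighted in the dual problem. We know of no result that locates the boundary of global convergence of the unmodified iteration in terms of the design.

In Section 2, we give sufficient conditions on $\kappa$ and determine the critical condition number, including its constant, as $q\downarrow2$. In Section 3, we find the exact amount of relaxation that removes every restriction on $\kappa$. The proofs are collected in Section 4.

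## 2 The LQA algorithm with $q>2$

Section 2.1 describes the algorithm, and Section 2.2 states its convergence properties.

### 2.1 Background

Split $\beta$ into groups $\beta_1,\dots,\beta_m$ of sizes $d_1,\dots,d_m$. For $\lambda,\tau_j>0$, the group bridge estimate $\hat\beta$ of Park and Yoon (2011) minimizes
$$\ell(\beta)=\|Y-X\beta\|^2+\lambda\sum_{j=1}^m\tau_j\|\beta_j\|^q, \tag{2.1}$$
where $\|\cdot\|$ is the Euclidean norm. The *ordinary bridge* has $d_j=\tau_j=1$ for all $j$. Throughout, $q>2$ and
$$a=q-2,\qquad G=X^TX,\qquad b=X^TY,\qquad \mu_j=\lambda q\tau_j/2 .$$

Approximating the penalty by a quadratic at the group norms $u=(u_1,\dots,u_m)$ gives the weighted ridge estimate
$$\beta(u)=\{G+W(u)\}^{-1}b,\qquad W(u)=\operatorname{diag}(\mu_1u_1^aI_{d_1},\dots,\mu_mu_m^aI_{d_m}). \tag{2.2}$$
The LQA algorithm is
$$\beta^{(t+1)}=\beta\big(\|\beta_1^{(t)}\|,\dots,\|\beta_m^{(t)}\|\big),\qquad t=0,1,\dots. \tag{2.3}$$
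A *ridge start* is $\beta^{(0)}=(G+\lambda_0I)^{-1}b$ with $\lambda_0>0$. The weights have no singularity at zero when $q>2$, so we do not delete small coefficients.

The map $\beta(u)$ is continuous on $[0,\infty)^m$. It is bounded because $\beta(u)^TG\beta(u)\le b^T\beta(u)$. The fixed points of (2.3) are the stationary points of the strictly convex function $\ell$, so $\hat\beta$ is the only one.

### 2.2 Convergence properties

The first theorem gives guarantees that do not involve $n$, $p$, $Y$ or $\lambda$.

**Theorem 1.** (Convergence). *Suppose that $2<q\le3$. The iterates (2.3), from any initial value, converge to $\hat\beta$ if one of the following holds.*

*(i) $\kappa^{1/2}+\kappa^{-1/2}<q/(q-2)$.*

*(ii) $q\le5/2$ and $\kappa\le (q-2)^{-2}4^{1/(q-2)}$.*

*(iii) All groups have size one, and each coordinate of $\beta^{(t)}$ is eventually nonnegative or eventually nonpositive.*

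For example, convergence holds for $\kappa\le6.85$ when $q=3$, for $\kappa\le64$ when $q=2.5$, and for $\kappa\le10^8$ when $q=2.1$.

Let $\kappa^*(q)$ be the infimum of $\kappa$ over all problems (2.1) and initial values for which (2.3) does not converge. Let $\kappa^*_R(q)$ be the same infimum restricted to the ordinary bridge with a ridge start. Clearly $\kappa^*(q)\le\kappa_R^*(q)$. Our main result shows that Theorem 1(ii) has the right order and identifies the best asymptotic constant.

**Theorem 2.** (Critical condition number). *We have*
$$\lim_{q\downarrow2}\frac{(q-2)^2\,\kappa^*(q)}{4^{1/(q-2)}}=\lim_{q\downarrow2}\frac{(q-2)^2\,\kappa_R^*(q)}{4^{1/(q-2)}}=8e .$$

**Remarks.**

(i) The exponential factor has an informal explanation. A coefficient that vanishes is unpenalized at the next step, where it can jump to $A$ times its usual size. The following weight is then inflated by $A^{q-2}$. Such jumps can sustain an oscillation once this factor passes 2, and they require a condition number of roughly $A^2$.

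(ii) Theorem 4 below shows that $\kappa^*_R(q)$ is finite for all $q>2$ and equals 1 for $q>3$. We do not determine its exact value at a fixed $q\in(2,3]$.

(iii) Theorem 2 is a worst-case result. Its examples have many predictors, and we do not claim that their cycles are attracting.

## 3 A relaxed LQA algorithm

In this section we change only the point at which the penalty is expanded. Each step still costs one weighted ridge fit.

### 3.1 Computation

Fix $0<\theta\le1$. The relaxed algorithm is as follows.

(i) Choose $u_j^{(0)}>0$. The choice $u_j^{(0)}=(\lambda_0/\mu_j)^{1/a}$ gives a ridge start.

(ii) For $t=0,1,\dots$, compute
$$\beta^{(t)}=\beta(u^{(t)}),\qquad u_j^{(t+1)}=(u_j^{(t)})^{1-\theta}\|\beta_j^{(t)}\|^\theta . \tag{3.1}$$
If $\beta_j^{(t)}$ is exactly zero, set $u_j^{(t+1)}=u_j^{(t)}/2$ instead.

Apart from the treatment of exact zeros, $\theta=1$ is the LQA. The choice $\theta=1/(q-1)$ corresponds to the iteration of Rice and Usow (1968) and to dual IRLS (Storn, 2026). The exponent corresponding to $\theta=2/q$ appears in Ene et al. (2025), who apply it only to weights that would increase substantially. Related exponents have been studied for optimal designs (Yu, 2010) and for Lawson's iteration (Zhang and Han, 2024).

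### 3.2 Convergence properties

Consider the ordinary bridge when $\hat\beta$ has no zero coordinate. The Jacobian of (3.1) at its fixed point is similar to $(1-\theta)I-\theta a(G+W)^{-1}W$. Its eigenvalues lie strictly between $1-\theta(q-1)$ and $1-\theta$, so local convergence holds whenever $\theta\le2/(q-1)$. The next two theorems show that the global boundary is the smaller value $2/q$.

**Theorem 3.** (Convergence for all designs). *If $q>2$ and $0<\theta\le2/q$, then the iterates (3.1) converge to $\hat\beta$ for every problem (2.1) and every positive $u^{(0)}$.*

**Theorem 4.** (Sharpness). *Suppose that $q>2$ and $2/q<\theta\le1$, and consider the ordinary bridge.*

*(i) If $\theta\le2/(q-1)$, there are $X,Y,\lambda,\lambda_0$ for which (3.1), from the ridge start, tends to an attracting cycle of period four. At each point of the cycle, $\ell>4\ell(\hat\beta)$. The same holds for all sufficiently close $X,Y,\lambda,\lambda_0$.*

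*(ii) If $\theta>2/(q-1)$, there is a problem with one predictor for which (3.1), from the ridge start, fails to converge to $\hat\beta$ for all but countably many $\lambda_0$.*

Part (ii) is the familiar local instability and is included for completeness. The value $\theta=2/q$ also minimizes the local bound $\max\{1-\theta,|1-\theta(q-1)|\}$ on the spectral radius. Thus the largest safe exponent has the best local bound.

## 4 Appendix

The convergence proofs for the LQA combine a bound on the spectrum with a telescoping term, in the spirit of the control-theoretic analysis of Lessard et al. (2016). For the counterexamples we prescribe an orbit and then construct a problem that produces it, as Goujaud et al. (2023) did for first-order methods.

### 4.1 Proof of Theorem 1

For a sequence $r_0,r_1,\dots\ge0$, write $y_t=r_{t-1}^ar_t$. Call $\delta_0\ge0$ *admissible* if, for every bounded such sequence and every $s>0$, the partial sums of
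$$\sum_{t\ge1}\Big[y_t(r_t-r_{t+1})+\frac{\delta_0}{2}\big\{s(r_{t+1}-r_t)^2+s^{-1}(y_{t+1}-y_t)^2\big\}\Big] \tag{4.1}$$
are bounded below.

**Lemma 1.** *If $\delta_0$ is admissible and $\sqrt\kappa/(1+\kappa)>\delta_0$, then (2.3) converges to $\hat\beta$.*

**Proof.** Let $\Delta_t=\beta^{(t+1)}-\beta^{(t)}$ and $\gamma^{(t)}=b-G\beta^{(t)}$. For $t\ge1$, (2.3) gives $\gamma_j^{(t)}=\mu_j\|\beta_j^{(t-1)}\|^a\beta_j^{(t)}$. The function $\phi(\beta)=\frac12\beta^TG\beta-b^T\beta$ satisfies
$$\phi(\beta^{(t+1)})-\phi(\beta^{(t)})=-\Delta_t^T\gamma^{(t)}+\tfrac12\Delta_t^TG\Delta_t . \tag{4.2}$$

Let $g$ and $h$ be the extreme eigenvalues of $G$. Put $s=\sqrt{gh}$ and $\delta=\sqrt\kappa/(1+\kappa)$. Since $(G-gI)(hI-G)\succeq0$ and $G\Delta_t=\gamma^{(t)}-\gamma^{(t+1)}$,
$$\Delta_t^TG\Delta_t\ge\delta\big\{s\|\Delta_t\|^2+s^{-1}\|\gamma^{(t+1)}-\gamma^{(t)}\|^2\big\}.$$

For group $j$ take $r_t=\|\beta_j^{(t)}\|$, so that $\|\gamma_j^{(t)}\|=\mu_jy_t$. Let $S_{jt}$ be the $t$th term of (4.1) for this sequence, with $s/\mu_j$ in place of $s$. By the Cauchy–Schwarz and triangle inequalities, (4.2) is at least
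$$\sum_j\mu_jS_{jt}+\tfrac12(\delta-\delta_0)s\|\Delta_t\|^2 .$$
The iterates are bounded, so summation gives $\sum_t\|\Delta_t\|^2<\infty$. Every limit point is therefore a fixed point of (2.3) and equals $\hat\beta$. $\square$

**Proof of (i) and (iii).** Let $U_0(x,r)=x^ar\{(1+a)r-ax\}/q$. We claim that
$$y_t(r_t-r_{t+1})-U_0(r_{t-1},r_t)+U_0(r_t,r_{t+1})\ge\frac aq(y_{t+1}-y_t)(r_{t+1}-r_t). \tag{4.3}$$
Both sides vanish if $r_t=0$. Otherwise, by homogeneity, take $(r_{t-1},r_t,r_{t+1})=(x,1,z)$ and put $w=x^a$. Then $q$ times the left side equals
$$w(1-a+ax-w)+(z-w)^2+a(z-w)(z-1).$$
The first term is nonnegative because $a\le1$. This proves (4.3).

It follows that $a/q$ is admissible, and Lemma 1 gives (i).

Under (iii), multiply (4.3) for coordinate $j$ by $\mu_j$ and sum over $j$. For large $t$, the first terms sum to $-\Delta_t^T\gamma^{(t)}$ and the right sides sum to $-(a/q)\Delta_t^TG\Delta_t$. Hence (4.2) gives
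$$\Big(\frac12-\frac aq\Big)\sum_t\Delta_t^TG\Delta_t<\infty .$$
Since $a/q\le1/3$, we conclude as in Lemma 1. $\square$

The next lemma supplies the exponential bound.

**Lemma 2.** *Let $0<a\le1/2$ and $c>0$. Define*
$$M=(1+q^{-1/2})^{1/a},\qquad \varepsilon=\frac a{1+a}\{(1+a)c\}^{-1/a},\qquad B=\max\Big\{\frac12,\ \max_{0\le x\le1}c\,x^{1-a}(1-x)^{1+a}\Big\}.$$
*Suppose that*
$$c\,x(1-x)^{1+a}\le\max\{x^a/q,\ 1/q-(1-x^a)^2\}\quad\text{for }0\le x\le1, \tag{4.4}$$
$$B+\varepsilon\le1-1/M . \tag{4.5}$$
*Then $\delta_0=\varepsilon/\{\sqrt2(1-1/M)\}$ is admissible.*

**Proof.** Note that $M>2.66$. For $x,r,z\ge0$ define
$$U(x,r)=\max\Big\{0,\ \ x^a\Big[\frac{(x+r)^2}4-\Big(1-\frac1q\Big)x^2\Big],\ \ c\,x(r-x)_+^{1+a}\Big\},$$
$$D(x,r,z)=x^ar(r-z)-U(x,r)+U(r,z).$$
Both functions are homogeneous of degree $q$, and $D(x,0,z)=0$. The second entry in $U(x,1)$ is $x^aP(x)$, where
$$P(x)=\frac1q-\frac aq(x-1)-k(x-1)^2,\qquad k=\frac{2+3a}{4q}.$$
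Since $P(x)\le(1+x)^2/4-x^2/2\le1/2$, we have
$$U(x,r)\le Bx^ar^2,\qquad\text{and}\qquad U(x,r)=0\ \text{ if }x>Mr. \tag{4.6}$$

*Step 1: $D\ge0$ when $x\le Mr$.* Take $r=1$ and $w=x^a$. We have $U(1,z)\ge0$ and
$$U(1,z)\ge 1/q+(z-1)+(z-1)^2/4 .$$
Minimizing over $z$ gives $w(1-z)+U(1,z)\ge1/q-(1-w)^2$. If $x\le1$, then $U(1,z)\ge wU(1,z)$ also gives $w(1-z)+U(1,z)\ge w/q$. It suffices to show that each entry of $U(x,1)$ is at most one of these lower bounds.

For the first entry this follows from $x\le M$. For the third it follows from (4.4) when $x\le1$, and the entry is zero when $x>1$.

For the second entry let $x_0=(2-a)/(2+3a)$. If $x\le x_0$, then $P(x)\le1/q$, and so $wP(x)\le w/q$. Suppose that $x\ge x_0$. The inequality $|\sinh(av)|\le a|\sinh v|$ at $v=\frac12\log x$ gives $w(x-1)^2\ge x(1-w)^2/a^2$. Also, since $a\le1/2$,
$$kx_0=\frac{2-a}{4q}\ge a^2\Big(1-\frac1q\Big).$$
Together with $a(x-1)\ge w-1$, these bounds yield
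$$wP(x)\le\frac{w(2-w)}q-\Big(1-\frac1q\Big)(1-w)^2=\frac1q-(1-w)^2 .$$

*Step 2: the case $x>Mr$.* Here $U(x,r)=0$, so $D\ge0$ if $z\le r$. The definition of $\varepsilon$ gives $\sup_{x\ge0}(x^ad-\varepsilon x^{1+a})=cd^{1+a}$ for $d\ge0$. Thus, if $z>r$,
$$D(x,r,z)\ge r\{c(z-r)^{1+a}-x^a(z-r)\}\ge-\varepsilon x^{1+a}r. \tag{4.7}$$

*Step 3: compensation.* Put $D_t=D(r_{t-1},r_t,r_{t+1})$. Replacing $y_t(r_t-r_{t+1})$ by $D_t$ changes the partial sums of (4.1) by a bounded amount.

Call $t$ bad if $D_t<0$. A bad time has $r_{t-1}>Mr_t>0$ and $r_{t+1}>r_t$, so no two bad times are consecutive. Let $t\ge3$ be bad and put $x=r_{t-1}$. By (4.5) and (4.6),
$$D_{t-1}\ge xy_{t-1}(1-1/M-B)\ge\varepsilon xy_{t-1}.$$
With (4.7), this gives
$$D_{t-1}+D_t\ge-\varepsilon x(y_t-y_{t-1}).$$

If $y_t\le y_{t-1}$, this sum is nonnegative. Otherwise $(r_{t-2}/x)^a<r_t/x<1/M$, and hence $r_{t-2}<x/M$. Both $x-r_{t-2}$ and $x-r_t$ then exceed $(1-1/M)x$. Therefore
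$$\frac{\delta_0}2\Big[s\{(x-r_{t-2})^2+(r_t-x)^2\}+s^{-1}(y_t-y_{t-1})^2\Big]\ge\varepsilon x(y_t-y_{t-1}).$$
The squares on the left come from terms $t-2$ and $t-1$ of (4.1), and different bad times use different terms. The partial sums are therefore bounded below. $\square$

**Proof of (ii).** Take $c=4/\{q(1-a)^{1-a}(1+a)^{1+a}\}$. Then $c\,x^{1-a}(1-x)^{1+a}\le1/q$ on $[0,1]$, so (4.4) holds and $B=1/2$. Moreover,
$$\varepsilon=a2^{-1/a}(1+a/2)^{1/a}(1-a)^{(1-a)/a}\le\tfrac12\sqrt e\;a2^{-1/a}<0.11 .$$
Since $1-1/M>0.62$, condition (4.5) holds and $\delta_0<0.95\,a2^{-1/a}$.

On the other hand, $a^{-2}4^{1/a}\ge64$. Hence $\kappa\le a^{-2}4^{1/a}$ implies $\sqrt\kappa/(1+\kappa)\ge\frac{64}{65}a2^{-1/a}$, and Lemma 1 applies. $\square$

### 4.2 Proof of Theorem 2

All limits in this section are taken as $a\downarrow0$.

**Proof of the lower bound.** Apply Lemma 2 with
$$c=(1-5a^2)\{q/(1+a)\}^{1+a}.$$
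The function $c\,x(1-x)^{1+a}$ has maximum $(1-5a^2)/q\le1/q-2a^2$ on $[0,1]$, attained at $x=1/q$. For $1/4\le x\le1$ we have $(1-x^a)^2\le a^2\log^24\le2a^2$, which gives (4.4). For $x\le1/4$,
$$c\,x^{1-a}(1-x)^{1+a}\le c\,(1/4)^{1-a}(3/4)^{1+a}\to3/8,$$
so (4.4) holds there as well when $a$ is small.

Next, $B\to1/2$, $M\to\infty$ and
$$\varepsilon=a\,q^{-(1+a)/a}(1-5a^2)^{-1/a}\sim\frac{a\,2^{-1/a}}{2\sqrt e}.$$
Thus (4.5) holds for small $a$, and some $\delta_0\sim a2^{-1/a}/\sqrt{8e}$ is admissible. Lemma 1 gives $\kappa^*(q)\ge\{8e-o(1)\}a^{-2}4^{1/a}$.

**Proof of the upper bound.** Fix $c_0>8e$. Constants below may depend on $c_0$. Put
$$h=\sqrt{c_0}\,a^{-1}2^{1/a},\qquad g=1/h,\qquad\delta=1/(g+h),\qquad L=\lceil a^{-2}\rceil,\qquad T=L+3 .$$
We construct a problem with $\mu_j=1$, $\lambda_0=\delta$ and $gI\preceq G\preceq hI$ whose iterates enter a cycle of period $T$ after two steps.

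Let $\mathcal I=\{0,\dots,T+1\}$. Define the successor of $t$ by $t^+=t+1$ for $t\le T$ and $(T+1)^+=2$. A *path* is a vector $r\in\mathbb R^{\mathcal I}$ with $r_2=0$ or $|r_1|=|r_{T+1}|$. For a path, the formulas
$$y_0=\delta r_0,\qquad y_{t^+}=|r_t|^ar_{t^+}$$
define $y\in\mathbb R^{\mathcal I}$ consistently. Put
$$Q(r)=yr^T+\delta(rr^T+yy^T),\qquad V=\Big\{v\in\mathbb R^{\mathcal I}:\sum_tv_t=0\Big\}.$$

The following lemma uses a known interpolation criterion for symmetric matrices (see Bousselmi et al., 2024). We include its proof.

**Lemma 3.** *Let $Q$ be the sum of $Q(r)$ over a finite list of paths. Suppose that the bilinear form of $Q$ is symmetric and negative definite on $V$. Then $\kappa_R^*(q)\le h/g$.*

**Proof.** Let $R$ and $Z$ have the vectors $r^T$ and $y^T$ of the list as rows. Let the columns of $C$ be a basis of $V$, and put
$$N=-(Z+gR)C,\qquad S=C^TR^TN .$$
The matrix $S$ is symmetric, and
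$$(h-g)S-N^TN=-(g+h)C^TQC\succ0 .$$
Hence $S\succ0$, and $G=gI+NS^{-1}N^T$ has its spectrum in $[g,h]$.

We have $GRC=-ZC$. So the columns of $R$ and $Z$ satisfy $GR_t+Z_t=b$ for one vector $b$ and all $t$. This means that
$$(G+\delta I)R_0=b,\qquad \{G+\operatorname{diag}(|R_t|^a)\}R_{t^+}=b .$$
The LQA from the ridge start therefore visits $R_0,R_1$ and then repeats $R_2,\dots,R_{T+1}$. These columns are distinct because $S\succ0$.

To standardize, let $D=\operatorname{diag}(g+h-G_{jj})$ and replace $G$ and $b$ by
$$\frac12\begin{pmatrix}G+D&G-D\\G-D&G+D\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}b\\b\end{pmatrix}.$$
The new matrix has a constant diagonal. Its eigenvalues are those of $G$ and $D$, and the new iterates consist of two copies of the old ones. Finally, any positive definite matrix and any vector can be written as $X^TX$ and $X^TY$ with centered data and $n=p+1$. $\square$

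It remains to construct the list.

*Step 1: the main paths.* Let $A=\sqrt e\,2^{1/a}$ and $\sigma=(\sqrt2A)^{1/a}$. Consider the two $T$-periodic sequences
$$(\bar r_0,\dots,\bar r_{T-1})=\Big(\pm A,\ \frac12,\ 1,\ 1-\frac1L,\ \dots,\ \frac1L,\ 0\Big),$$
and put $\bar y_i=|\bar r_{i-1}|^a\bar r_i$. Then $\bar y_0=0$, $\bar y_1=e^{a/2}$ and $\bar y_2=2^{-a}$. For $3\le i\le T-1$, the number $\bar y_i$ lies between $\bar r_i^{1+a}$ and $\bar r_{i-1}^{1+a}$. Summing over one period gives, for either sign,
$$\sum_i\bar y_i(\bar r_i-\bar r_{i+1})=-\frac{e^{a/2}}2+\frac1q+O(L^{-1})=-\frac a2+O(a^2),$$
$$\sum_i(\bar r_{i+1}-\bar r_i)^2\sim2A^2,\qquad\sum_i(\bar y_{i+1}-\bar y_i)^2\to1 .$$

Let $Q^0$ be the sum of $Q(r)$ over the $2T$ paths $r_t=\sigma\bar r_{t+i}$, with all shifts $i$ and both signs. For $t\ge1$, the entries $Q^0_{tt}=F_0$ and $Q^0_{tt^+}=F_1$ do not depend on $t$. Since $\sqrt2A\delta\sim a\sqrt{2e/c_0}$ and $c_0>8e$,
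$$F_0-F_1=2\sigma^q\Big\{-\frac a2+\sqrt2A\delta+o(a)\Big\}\le-c_1a\sigma^q \tag{4.8}$$
for some $c_1>0$ and all small $a$.

Every entry of $Q^0$ is $O(T\sigma^q)$. Indeed, $\bar y$ is bounded and does not depend on the sign, so terms containing one factor $\pm A$ cancel. The other terms are controlled by $\delta\sigma^2A^2=O(a\sigma^q)$ and $\delta\sigma^{2+2a}=O(a\sigma^q)$.

*Step 2: a target matrix.* Let $\Gamma=a^{-8}\sigma^q$. Define $Q^*$ to have the same row 0 as $Q^0$ and, for $t,s\ge1$,
$$Q^*_{tt}=F_0,\qquad Q^*_{ts}=F_1\quad(s\ne t),\qquad Q^*_{t0}=Q^0_{0t}+\Gamma .$$
For $v,v'\in V$, the terms with $\Gamma$ contribute $-\Gamma v_0v_0'$ to $v^TQ^*v'$. So the form is symmetric on $V$, where
$$v^TQ^*v=(F_0-F_1)\sum_{t\ge1}v_t^2+(F_1+Q^0_{00}-\Gamma)v_0^2+2v_0\sum_{t\ge1}Q^0_{0t}v_t .$$
Row 0 has norm $O(a^{-3}\sigma^q)$. The last term is therefore at most $\frac12c_1a\sigma^q\sum_{t\ge1}v_t^2+O(a^{-7}\sigma^q)v_0^2$. By (4.8), for small $a$,
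$$v^TQ^*v\le-\tfrac12c_1a\sigma^q\|v\|^2,\qquad v\in V. \tag{4.9}$$
The entries of $Q^*-Q^0$ are at most $2\Gamma$ in absolute value. The $(t,s)$ entry vanishes unless $t\ge1$ and $s\notin\{t,t^+\}$.

*Step 3: correcting one entry at a time.* Let $H=\delta^{-1/2}$. Fix $t\ge1$, $s\notin\{t,t^+\}$ and $\nu\in[-1,1]$. Define a path by the following rules.

(a) If $s^+=t$, set $r_s=H$ and $r_t=\nu H^{-a}$.

(b) Otherwise, set $r_s=H$, $r_t=\nu$ and $r_{t-1}=\pm1$.

(c) If position 2 and exactly one of the positions $1$ and $T+1$ have been assigned, give the other of these two positions the same absolute value and a second free sign.

All remaining entries are zero. Rules (a) and (b) never assign all three positions $1,2,T+1$, so the result is a path. In both cases $y_t=\nu$. Every position $i\ge1$ with $|r_i|=H$ has only zero predecessors, so $y_i=0$ there.

Sum $Q(r)$ over the four choices of the two free signs, repeating a path when a sign does not occur. In $yr^T$, the off-diagonal entries that involve a free sign cancel. The only off-diagonal entries left are $4\nu H$ at $(t,s)$ and, when $s=0$, $4\delta Hr_t$ at $(0,t)$. The diagonal entries are $O(H^a)$, and $\delta(\|r\|^2+\|y\|^2)=O(1)$. Thus the sum equals
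$$\nu H_{ts}\,\mathbf e_t\mathbf e_s^T+S_{ts}(\nu),$$
where $\mathbf e_t$ denotes a coordinate vector, $H_{ts}\ge H$ does not depend on $\nu$, and $S_{ts}(\nu)$ is symmetric with norm $O(H^a)$.

For each such pair $(t,s)$, add $\lceil2\Gamma/H\rceil$ copies of these four paths to the list. Choose $\nu$ so that the terms $\nu H_{ts}$ sum exactly to $Q^*_{ts}-Q^0_{ts}$. The whole list then has $Q=Q^*+S$ with $S$ symmetric. Since $\Gamma\ge H\ge2^{1/(2a)}$,
$$\|S\|=O(T^2\Gamma H^{a-1})=O(a^{-12}H^{a-1}\sigma^q)=o(a\sigma^q).$$
By (4.9), Lemma 3 applies and gives $\kappa_R^*(q)\le c_0a^{-2}4^{1/a}$ for small $a$. Letting $c_0\downarrow8e$ completes the proof. $\square$

### 4.3 Proof of Theorem 3

Write $w_j=\mu_ju_j^a$ and $k=a/q$. Define
$$f(u)=\min_\beta\Big\{\|Y-X\beta\|^2+\sum_jw_j\|\beta_j\|^2\Big\},\qquad\Phi(u)=f(u)-k\sum_j\mu_ju_j^q\le\|Y\|^2 .$$
Let $u'$ be the update of $u$, with weights $w'_j$, and let $\beta=\beta(u)$. For every $\tilde\beta$,
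$$w_j'\|\tilde\beta_j\|^2\ge2w_j\beta_j^T\tilde\beta_j-w_j^2\|\beta_j\|^2/w_j' .$$
Also, $\tilde\beta=\beta$ minimizes $\|Y-X\tilde\beta\|^2+2\sum_jw_j\beta_j^T\tilde\beta_j$. We obtain the standard energy inequality (see Ene et al., 2025)
$$f(u')-f(u)\ge\sum_jw_j\|\beta_j\|^2(1-w_j/w_j').$$

Put $\nu=q\theta/2\le1$ and $x=\|\beta_j\|^2/u_j^2$. If $x>0$, group $j$ contributes $\mu_ju_j^q\psi(x)$ to the resulting lower bound on $\Phi(u')-\Phi(u)$, where
$$\begin{aligned}\psi(x)&=x-x^{1-k\nu}-k(x^\nu-1)\\&\ge(1-k\nu)x+k\nu-x^{1-k\nu}\\&\ge\min(k\nu,1-k\nu)(\sqrt x-1)^2 .\end{aligned}$$
The first inequality uses $\nu\le1$. The second follows from $2\alpha\sqrt{xy}+(1-2\alpha)y\ge x^\alpha y^{1-\alpha}$, valid for $x,y\ge0$ and $0<\alpha\le1/2$. If $x=0$, the contribution is $k(1-2^{-q})\mu_ju_j^q$.

Since $\Phi$ is bounded above, it follows that, for every $j$,
$$(u_j^{(t)})^a\big(\|\beta_j^{(t)}\|-u_j^{(t)}\big)^2\to0 .$$
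The sequence $u^{(t)}$ is bounded because $\beta(u)$ is bounded. At each limit point $u$, and for each $j$, either $u_j=0$ or $u_j=\|\beta_j(u)\|$. Then $\beta(u)$ is the unique minimizer of (2.1) with the penalties of the groups $\{j:u_j=0\}$ removed. So there are at most $2^m$ limit points.

Since $\theta<1$, this description of the limit points also shows that $u^{(t+1)}-u^{(t)}\to0$ along every convergent subsequence, and hence along the whole sequence. Thus $u^{(t)}$ converges to some $u$.

Suppose that $u_j=0$ and $\beta_j(u)\ne0$. Then $u_j^{(t+1)}>u_j^{(t)}>0$ for all large $t$, which is impossible. Therefore $u_j=\|\beta_j(u)\|$ for all $j$, and $\beta(u)=\hat\beta$. $\square$

### 4.4 Proof of Theorem 4

Take $\mu_j=1$. In terms of $w_j=u_j^a$, the update is $w_j\mapsto w_j^{1-\theta}|\beta_j|^{a\theta}$.

**Proof of (i).** Put $\rho=q\theta/2-1$, so that $0<\rho<1$. We first study a constrained problem, given by rows $r_j\in\mathbb R^4$ with masses $\pi_j>0$. For weights $w$, let $v(w)$ minimize $\sum_j\pi_jw_j(r_j^Tv)^2$ subject to $\mathbf 1^Tv=1$. The weights are updated with $\beta_j=r_j^Tv(w)$. Coordinates of $\mathbb R^4$ are indexed modulo 4, and $V=\{v:\mathbf 1^Tv=0\}$.

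*Step 1: a cycle.* For $H>1$, define
$$(\bar w_0,\dots,\bar w_3)=(H^{-1},H^\rho,H^{-\rho^2},H^{\rho^3}),\qquad(\eta_0,\dots,\eta_3)=\big(1,1,1,H^{-2(1-\rho^4)/(a\theta)}\big),$$
and $\bar r_s=(\eta_s/\bar w_s)^{1/2}$. Substitution gives $\bar w_{s+1}=\bar w_s^{1-\theta}\bar r_s^{a\theta}$ for all $s$.

The first family of rows consists of the vectors $(\zeta_s\bar r_s)_s$, for $\zeta\in\{-1,1\}^4$, and their cyclic shifts. Each has mass
$$(1+c_{01}\zeta_0\zeta_1+c_{02}\zeta_0\zeta_2+c_{12}\zeta_1\zeta_2)/16 .$$
Row $j$ receives the correspondingly shifted weights $w_{jt}$. Put $\alpha_{st}=(\bar w_s/\bar w_t)^{1/2}$. For $k=0,1,-1,2$, this family contributes to $\sum_j\pi_jw_{jt}r_{jt}r_{j,t+k}$ the respective amounts
$$3+\eta_3,\qquad c_{01}\alpha_{01}+c_{12}\alpha_{12},\qquad c_{01}\alpha_{10}+c_{12}\alpha_{21},\qquad c_{02}(\alpha_{02}+\alpha_{20}).$$
Choose the $c$'s so that the last three amounts equal 5. As $H\to\infty$, the numbers $\alpha_{10},\alpha_{12},\alpha_{20}$ diverge, so the $c$'s tend to zero. Fix $H$ so large that all masses are positive.

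The second family is built in the same way from a parameter $H'>1$, with corresponding $\eta_3'$. All its masses equal $\pi'/16$, where
$$\pi'=(2-\eta_3)/(3+\eta_3')\in[1/4,2/3].$$
It contributes $2-\eta_3$ for $k=0$ and zero for other $k$.

With both families, $K_t=\sum_j\pi_jw_{jt}r_jr_j^T$ satisfies $K_t\mathbf e_t=5\cdot\mathbf 1$. So the minimizer at time $t$ is $\mathbf e_t$, and the weights $w_{jt}$ form a cycle of period four with coefficients $\beta_j=r_{jt}\ne0$.

As $H'\to\infty$, each row of the second family has one dominant entry, of size $H'^{1/2}$. Hence, for fixed $v$,
$$\Psi(v):=\sum_j\pi_j|r_j^Tv|^q=\pi'H'^{q/2}\Big\{\sum_s|v_s|^q+o(1)\Big\}.$$
In particular,
$$\Psi(\mathbf e_t)/\Psi(\mathbf 1/4)\to4^{q-1}>4. \tag{4.10}$$

*Step 2: stability.* Let $P_V$ be the orthogonal projection onto $V$, and put $J_t=(P_VK_t|_V)^{-1}P_V$. The second family adds a diagonal matrix to $K_t$. Its three diagonal entries other than the $t$th diverge with $H'$, because the ratios $\bar w_1/\bar w_2$, $\bar w_1/\bar w_0$ and $\bar w_2/\bar w_0$ for that family diverge. Since $\sum_{s\ne t}v_s^2\ge\|v\|^2/4$ on $V$, we get $J_t\to0$.

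Let $\xi$ be a perturbation of the log weights at time $t$. Differentiating the first-order condition for $v(w)$ gives the linearized step
$$\xi_j\mapsto(1-\theta)\xi_j+\theta a\,\frac{r_j^T\dot v}{r_{jt}},\qquad\dot v=-J_t\sum_i\pi_iw_{it}r_{it}\xi_i\,r_i .$$
The vectors $\xi_j=\sum_sr_j^Tz_s/r_{js}$ with $z_0,\dots,z_3\in V$ form an invariant subspace. On the quotient by this subspace, the step is multiplication by $1-\theta$. On the subspace, it is induced by
$$z_s\mapsto(1-\theta)z_s\quad(s\ne t),\qquad z_t\mapsto(1-\theta)z_t-\theta a\sum_sJ_tM_{ts}z_s,$$
where $M_{ts}=\sum_j\pi_jw_{jt}(r_{jt}/r_{js})r_jr_j^T$.

Since $M_{tt}=K_t$, the map $J_tM_{tt}$ is the identity on $V$. For $s\ne t$, the matrix $M_{ts}$ stays bounded as $H'\to\infty$. Indeed, the first family is fixed. In the second, summing over signs cancels all entries except $(t,s)$ and $(s,t)$, which equal $\pi'(3+\eta_3')$.

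The product of the four maps on $V^4$ therefore tends to $(1-\theta)^3\{1-\theta(q-1)\}$ times the identity. This factor has absolute value less than one. Fix $H'$ so large that the derivative around the cycle has spectral radius less than one and the ratios in (4.10) exceed 4.

*Step 3: passage to bridge regression.* Such a cycle persists under perturbations of the update that are small in $C^1$. So does its attraction of a given nearby initial point. We use this standard fact repeatedly.

Multiplying row $j$ by $c_j>0$, its weights by $c_j^a$ and its mass by $c_j^{-q}$ changes neither the dynamics nor $\Psi$. We may thus assume that $w_{j0}=1$ for all $j$. Perturb the masses to rational values, and scale them to even integers. Replace each row by that many copies of mass one. Perturbations that are equal across copies evolve as before, and the step acts on the quotient by $1-\theta$. So the cycle remains attracting, and it attracts $w=\mathbf 1$.

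The coefficient vector now minimizes $\sum_jw_j\beta_j^2$ over the affine space $\mathcal A=\{(r_j^Tv)_j:\mathbf 1^Tv=1\}$. Let $\Pi$ be the orthogonal projection onto its direction space. Split the rows into identical pairs $\{j,j'\}$, and put
$$N=I-\Pi+\sum_{\{j,j'\}}\Pi_{jj}(\mathbf e_j-\mathbf e_{j'})(\mathbf e_j-\mathbf e_{j'})^T .$$
This matrix is positive semidefinite, has unit diagonal, and has the range of $\Pi$ as its kernel.

Fix $\beta^\circ\in\mathcal A$. Choose a centered $X$ with $X^TX=\varepsilon^{-1}N+\varepsilon I$, and set $Y=X\beta^\circ$ and $\lambda_0=1$. Write $\beta-\beta^\circ=x+x'$ with $x=\Pi(\beta-\beta^\circ)$. Then (2.2) becomes
$$\varepsilon x+\Pi W\beta=0,\qquad Nx'+\varepsilon^2x'+\varepsilon(I-\Pi)W\beta=0 .$$
At $\varepsilon=0$ this linear system is nonsingular and describes the constrained problem. Its solution is therefore smooth in $(\varepsilon,w)$ near $\varepsilon=0$. For small $\varepsilon>0$, the cycle persists and attracts the ridge start.

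The residual sum of squares at $\beta\in\mathcal A$ is $\varepsilon\|\beta-\beta^\circ\|^2$. Comparing the cycle with the point $v=\mathbf 1/4$ and using (4.10) gives $\ell>4\ell(\hat\beta)$ on the cycle. A last application of persistence covers all nearby data. $\square$

**Proof of (ii).** Take $p=1$, $G=1$ and $b>0$. The variable $\omega=\log u$ is updated by
$$F(\omega)=(1-\theta)\omega+\theta\log b-\theta\log(1+e^{a\omega}).$$
As $b\to\infty$, the derivative at the fixed point $\log\hat\beta$ tends to $1-\theta(q-1)<-1$. For large $b$, an orbit can therefore converge to this point only by hitting it. Since $F$ is strictly concave, only countably many initial values do so. Convergence of $\beta^{(t)}$ to $\hat\beta$ would force $\omega^{(t)}\to\log\hat\beta$ by (3.1), which proves the claim. $\square$

## References

Adil, D., Peng, R., and Sachdeva, S. (2019). Fast, provably convergent IRLS algorithm for $p$-norm linear regression. *Advances in Neural Information Processing Systems*, 32.

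Bousselmi, N., Hendrickx, J. M., and Glineur, F. (2024). Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM Journal on Optimization*, 34:3033–3063.

Ene, A., Nguyen, T. D., and Vladu, A. (2025). Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. *Technometrics*, 35:109–148.

Fu, W. J. (1998). Penalized regressions: the bridge versus the lasso. *Journal of Computational and Graphical Statistics*, 7:397–416.

Goujaud, B., Dieuleveut, A., and Taylor, A. (2023). Counter-examples in first-order optimization: a constructive approach. *IEEE Control Systems Letters*, 7:2485–2490.

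Hunter, D. and Li, R. (2005). Variable selection using MM algorithms. *The Annals of Statistics*, 33:1617–1642.

Karlovitz, L. A. (1970). Construction of nearest points in the $L^p$, $p$ even, and $L^\infty$ norms. I. *Journal of Approximation Theory*, 3:123–127.

Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95.

Osborne, M. R. (1985). *Finite Algorithms in Optimization and Data Analysis*. New York: Wiley.

Park, C. and Yoon, Y. J. (2011). Bridge regression: adaptivity and group selection. *Journal of Statistical Planning and Inference*, 141:3506–3519.

Rice, J. R. and Usow, K. H. (1968). The Lawson algorithm and extensions. *Mathematics of Computation*, 22:118–127.

Storn, J. (2026). The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061.

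Yu, Y. (2010). Monotonic convergence of a general algorithm for computing optimal designs. *The Annals of Statistics*, 38:1593–1606.

Zhang, L.-H. and Han, S. (2024). A convergence analysis of Lawson's iteration for computing polynomial and rational minimax approximations. arXiv:2401.00778.
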